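# Non-Bayesian Social Learning with Observation Reuse and a Model-Free Delay

Claude

*Autonomous unpublished manuscript*

We study agents that pool their beliefs geometrically over a network and reuse their own past observations. The hypothesis set is finite, the likelihoods are positive, the prior is common, and the observations are independent across agents and i.i.d. over time. We choose the reuse weights so that no observation is ever counted more than once. Each reported belief is then exactly a normalized geometric mean of posteriors computed from subsets of the network's data. For every well-specified model and at every time, its expected log-loss is at most that of a Bayesian fusion center that lags by $d$ rounds, where $d$ depends only on the network.

For time-varying doubly stochastic weights, $d$ is four times a uniform mixing time. On every fixed, irreducible, symmetric positive semidefinite matrix, this is optimal within a factor 48 among nonnegative reuse weights. For a fixed irreducible stochastic matrix, a second rule makes $d$ the largest mean hitting time, rounded up. This is optimal within a factor 8 among all reuse weights if the current belief must be reported in every round. In the bounded, possibly misspecified setting of Bhotto and Tay, we also obtain a time-uniform convergence bound whose statistical term decreases with the number of agents.

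CCS Concepts: • **Mathematics of computing** → **Bayesian computation**; *Markov processes*.

Additional Key Words and Phrases: Non-Bayesian social learning, observation reuse, convex order, mixing time, hitting time

## 1 INTRODUCTION

In non-Bayesian social learning, each agent repeatedly averages its neighbors' beliefs and multiplies the result by the likelihood of its own observation. The messages are short, and nobody records where a piece of evidence came from. The price is that evidence is weighted unevenly. A fresh observation is concentrated near the agent that made it, and it receives its proper share only after the network has mixed. Existing analyses treat this imbalance as an error term whose size depends on the likelihoods. We show that observation reuse can remove this dependence.

### 1.1 Related Work

Finite-time guarantees for geometric pooling were given in [11, 15, 18]. Nedić, Olshevsky and Uribe [15] allow time-varying graphs and misspecified likelihoods that are bounded below. We call their rule the LKL algorithm. Bhotto and Tay [3] proposed the ORV algorithm, which reuses the last $M$ observations and adds a varentropy related penalty. Their main results, Propositions 1 and 2, assert almost sure convergence and a convergence time that is $M^2$ times smaller than that of LKL. Remark 1 below shows that this factor cannot be correct.

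Later work compares the agents with a fusion center. Huang and Wang [10] attain the centralized error exponent by reweighting the likelihoods (see also [4]). For two hypotheses, bounded non-lattice log-likelihood ratios and a fixed reversible matrix, they bound the asymptotic loss by a constant factor. Equivalently, they obtain a delay, which depends on the likelihoods. Scala et al. [16] compute this factor exactly for Gaussian observations. Carpentiero et al. [5] determine the asymptotic loss of the best unrestricted protocol in terms of graph distances, and show that the usual rule does not attain it. Tsiligkaridis [20] proves time-uniform bounds on a fixed graph, with an offset proportional to a bound on the log-likelihood ratios. We know of no earlier comparison for geometric pooling that holds at every finite time with a delay independent of the model.

Several of our ingredients are known. Double counting is a familiar concern in consensus filtering [2] and in social networks [8]. Delaying batches until they have mixed is used in [7, 13], and polynomial acceleration of gossip in [13, 17]. Our convex comparison is in the spirit of Hoeffding [9] and uses Madow's systematic sampling [12]. The factor $e$ in Theorem 2 is the one that arises in geometric averaging of p-values [22].

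### 1.2 Our Contributions

We keep the pooling step, the messages and the score function of [3], and change the reuse weights. The *epoch reuse* (ER) algorithm is for time-varying doubly stochastic matrices. It requires the number of agents $n$ and a bound $\tau$ on the uniform mixing time, and it refreshes its report every $\tau$ rounds. The *return-time reuse* (RTR) algorithm is for a fixed irreducible stochastic matrix. It requires each agent to know its own return probabilities. Under the independence assumptions of Section 2, we prove the following.

- The reported beliefs are geometric means of exact posteriors. In every well-specified model, their expected log-loss is at most that of a delayed fusion center, with no error term (Theorem 1).
- They satisfy a Chernoff bound simultaneously at all times, without any bound on the likelihood ratios (Theorem 2).
- In the bounded setting of [3, 15], ER divides the statistical term of the convergence time by $n$, up to a union bound. Given a lower bound on the confidence gap, its network term is logarithmic rather than linear in the inverse gap (Theorem 3).
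- The two delays are optimal up to absolute constants, network by network, in the classes specified in Theorem 4.

Section 2 sets up the problem, and Section 3 gives the algorithms. Section 4 contains the convergence analysis and Section 5 the lower bounds. Section 6 evaluates the delay on specific networks, and Section 7 concludes. The proofs are in the appendices.

## 2 NON-BAYESIAN SOCIAL LEARNING

There are $n\ge2$ agents and a set $\Theta$ of $P$ hypotheses. At time $k\ge1$, agent $i$ observes $s_{i,k}\sim f_i$, and all observations are independent. The alphabets are arbitrary. Agent $i$ has likelihoods $l_i(\cdot|\theta)$, which are probability densities that are positive and finite $f_i$-almost surely. As in [3], it scores an observation by

$$g_i(s,\theta)=\log l_i(s|\theta)-\beta\log^2 l_i(s|\theta),\qquad \beta\ge0 .$$

We call the model *well specified* if $\beta=0$ and $f_i=l_i(\cdot|\theta^*)$ for some $\theta^*\in\Theta$ and all $i$.

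All agents start from a prior $\mu_0$ with full support. Given row-stochastic matrices $A_k$, a *reuse rule* is an update

$$\mu_{i,k}(\theta)\propto\prod_{j=1}^n\mu_{j,k-1}(\theta)^{[A_k]_{ij}}\;\exp\Big(\sum_{t=1}^k c_i(k,t)\,g_i(s_{i,t},\theta)\Big).\tag{1}$$

The real reuse weights $c_i(k,t)$ depend neither on the data nor on the likelihoods. We call the normalized product in (1) the *pooled belief*. ORV takes $c_i(k,t)=1$ for $k-t<M$ and $0$ otherwise. LKL is the case $M=1$, $\beta=0$.

At time $k$, an agent reports a belief $\hat\mu_{i,k}$, which is either $\mu_{i,k}$ or a belief it computed earlier. Unrolling (1) gives

$$\hat\mu_{i,k}(\theta)\propto\mu_0(\theta)\exp\Big(\sum_{j=1}^n\sum_{t=1}^k u_{ij}(k,t)\,g_j(s_{j,t},\theta)\Big)\tag{2}$$

with deterministic *exponents* $u_{ij}(k,t)$. We set $u_{ij}(k,t)=0$ for $k<t$. When $\hat\mu_{i,k}=\mu_{i,k}$,

$$u_{ij}(k,t)=\sum_{m=t}^k[A_k\cdots A_{m+1}]_{ij}\,c_j(m,t),\tag{3}$$

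where an empty product is the identity.

For a finite set $\mathcal D$ of pairs $(j,t)$, let

$$\pi_{\mathcal D}(\theta)\propto\mu_0(\theta)\exp\sum_{(j,t)\in\mathcal D}g_j(s_{j,t},\theta).$$

For $\beta=0$, this is the Bayesian posterior given the observations in $\mathcal D$. Let $\pi_m$ be the posterior of a fusion center that has all observations up to time $m$, with $\pi_m=\mu_0$ for $m\le0$.

## 3 OBSERVATION REUSE WITHOUT DOUBLE COUNTING

A fusion center gives every observation the exponent 1. We require each agent's exponents to approach this value from below.

**Definition 1.** The exponents are *admissible* if each function $k\mapsto u_{ij}(k,t)$ is nondecreasing and takes values in $[0,1]$. The *effective sample size* of agent $j$'s data at agent $i$ is $N_{ij}(k)=\sum_{t\le k}u_{ij}(k,t)$.

**The ER algorithm.** Fix an integer $\tau\ge1$ and $\epsilon\in(0,1/5]$, and put $r=2\epsilon/(1-\epsilon)$. Batch $b$ consists of the times $(b-1)\tau<t\le b\tau$. Starting from $z_{i,0}=0$, agent $i$ computes

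$$z_{i,b}(\theta)=r\,z_{i,b-1}(\theta)+(1-r)\sum_{t\in\text{batch }b}g_i(s_{i,t},\theta).\tag{4}$$

At time $b\tau$, it stores its pooled belief $\nu_{i,b}$ and sets $\mu_{i,b\tau}\propto\nu_{i,b}\exp(nz_{i,b})$. At all other times it only pools. It reports $\nu_{i,b}$ during $b\tau\le k<(b+1)\tau$, and $\mu_0$ before time $\tau$.

This is a rule of the form (1) with nonnegative weights. Each agent stores $O(P)$ numbers and sends one belief per round. Waiting for one epoch brings the exponents close to 1, but some may still exceed 1. The geometric reuse in (4) holds back enough of each batch to absorb this excess at all later times.

**The RTR algorithm.** Suppose $A_k=A$ for all $k$. Let $(X_m)$ be the Markov chain with transition matrix $A$, and write $\mathbb P_i$ for its law when started at $i$. Let $T_j=\min\{m\ge0:X_m=j\}$ and $T_j^+=\min\{m\ge1:X_m=j\}$. Agent $j$ uses

$$c_j(k,t)=\mathbb P_j(T_j^+>k-t)\tag{5}$$

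and reports $\mu_{j,k}$. In each round, these weights restore exactly the part of the agent's own evidence that pooling has removed. By Kac's formula [1], they sum over $k$ to the reciprocal of the stationary probability of $j$. This is the weight that [10] applies all at once.

## 4 CONVERGENCE ANALYSIS

We first recall the quantities of [3], without their common factor $M$.

**Definition 2.** When the scores are integrable, the *group confidence* is $C(\theta)=\sum_j\mathbb E\,g_j(s_{j,1},\theta)$. Its set of maximizers is $\Theta^*$. If $\Theta^*\ne\Theta$, the *gap* is $\gamma=\frac1n\big(\max C-\max_{\theta\notin\Theta^*}C(\theta)\big)$.

Each result below uses only the assumptions that it names.

**Assumption 1.** The matrices $A_k$ are doubly stochastic, and $W_b=A_{(b+1)\tau}\cdots A_{b\tau+1}$ satisfies $|n[W_b]_{ij}-1|\le\epsilon$ for all $b,i,j$.

**Assumption 2.** $A_k=A$ is irreducible. We write $H=\max_{i,j}\mathbb E_iT_j$.

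**Assumption 3.** $\Theta^*\neq\Theta$, and $\alpha\le l_i(s|\theta)\le1$ holds $f_i$-almost surely for all $i,\theta$ and some $\alpha\in(0,1)$. We write $\Delta=\log(1/\alpha)+\beta\log^2\alpha$.

The analyses in [3, 15] use Assumption 3 and the estimate

$$\big|[A_k\cdots A_t]_{ij}-1/n\big|\le\sqrt2\,\lambda^{k-t},\qquad\lambda\in(0,1).\tag{6}$$

For doubly stochastic matrices, (6) implies Assumption 1 with $\tau=1+\lceil\log(\sqrt2n/\epsilon)/(1-\lambda)\rceil$.

**Proposition 1.**

(a) *Under Assumption 1, the exponents of ER are admissible. With $b=\max\{\lfloor k/\tau\rfloor-1,0\}$,*

$$b\tau-7\epsilon\tau\le N_{ij}(k)\le b\tau\qquad\text{and}\qquad N_{ij}(k)\ge k-4\tau .$$

(b) *Under Assumption 2, the exponents of RTR are $u_{ij}(k,t)=\mathbb P_i(T_j\le k-t)$. They are admissible, and $N_{ij}(k)\ge k-\mathbb E_iT_j$.*

*Proof.* See Appendix A. ∎

In both cases $N_{ij}(k)\ge k-d$ for all $i,j,k$, where

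$$d=4\tau\ \text{ for ER},\qquad d=\lceil H\rceil\ \text{ for RTR}.\tag{7}$$

Fix a reference hypothesis $\theta^*$. For a belief $\mu$, let $\psi(\mu)$ be the vector of log-odds $\log(\mu(\theta)/\mu(\theta^*))$, $\theta\ne\theta^*$. Write $\psi_{i,k}=\psi(\hat\mu_{i,k})$ and $\psi_0=\psi(\mu_0)$.

**Theorem 1.** *Consider ER under Assumption 1 or RTR under Assumption 2, and fix an agent $i$.*

(a) *The deterministic sets $\mathcal D_k(v)=\{(j,t):u_{ij}(k,t)>v\}$, $0<v<1$, increase with $k$. For every $k$,*

$$\hat\mu_{i,k}(\theta)\propto\exp\int_0^1\log\pi_{\mathcal D_k(v)}(\theta)\,dv .$$

(b) *For each $k$ there are random integers $N_j\in\{\lfloor N_{ij}(k)\rfloor,\lceil N_{ij}(k)\rceil\}$, independent of the data and with means $N_{ij}(k)$, such that every convex $\Phi\ge0$ satisfies*

$$\mathbb E\,\Phi(\psi_{i,k})\le\mathbb E\,\Phi\big(\psi(\pi_{\{(j,t):\,t\le N_j\}})\big).$$

(c) *If the model is well specified with true hypothesis $\theta^*$, then for every $k$, with $d$ as in (7),*

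$$\mathbb E\big[-\log\hat\mu_{i,k}(\theta^*)\big]\le\mathbb E\big[-\log\pi_{k-d}(\theta^*)\big].\tag{8}$$

*Proof.* See Appendix B. ∎

Average (8) over $\theta^*\sim\mu_0$. Since $\pi_k$ minimizes the average log-loss among all functions of the data up to time $k$, every agent's learning curve lies between the optimal curve and the same curve shifted by $d$ rounds.

Next, define

$$L_{j,t}=g_j(s_{j,t},\theta)-g_j(s_{j,t},\theta^*),\qquad\Lambda_j(\sigma)=\log\mathbb E\,e^{\sigma L_{j,1}},$$

where the dependence on $\theta$ is suppressed.

**Theorem 2.** *Consider ER under Assumption 1 or RTR under Assumption 2, and fix an agent $i$.*

(a) *Fix $\theta\ne\theta^*$, $\rho\in(0,1)$, and $\sigma>0$ with $\Lambda_j(\sigma)<\infty$ for all $j$. With probability at least $1-\rho$, simultaneously for all $k$,*

$$\psi_{i,k}(\theta)<\psi_0(\theta)+\frac1\sigma\Big(\sum_jN_{ij}(k)\Lambda_j(\sigma)+\log\frac e\rho\Big).\tag{9}$$

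(b) *Suppose the model is well specified with true hypothesis $\theta^*$, and the prior is uniform. Let $I(\theta)=\sup_{0<\sigma\le1}\{-\sum_j\Lambda_j(\sigma)\}$ be the Chernoff information of one round of the whole network's data. For every $K\ge d$,*

$$\mathbb P\big(\hat\mu_{i,k}(\theta)\ge\hat\mu_{i,k}(\theta^*)\text{ for some }k\ge K,\ \theta\neq\theta^*\big)\le e\sum_{\theta\ne\theta^*}e^{-(K-d)I(\theta)}.$$

*Proof.* See Appendix C. ∎

The next theorem is the counterpart of Propositions 1 and 2 of [3].

**Theorem 3.** *Consider ER under Assumptions 1 and 3. Fix $\theta^*\in\Theta^*$ and $\rho\in(0,1)$. With probability at least $1-\rho$,*

$$\hat\mu_{i,k}(\theta)\le\frac{\mu_0(\theta)}{\mu_0(\theta^*)}\,e^{-n\gamma k/2}$$

*holds simultaneously for all agents $i$, all $\theta\notin\Theta^*$, and all*

$$k\ge 6\tau+28\,\epsilon\tau\frac\Delta\gamma+\frac{8\Delta^2}{n\gamma^2}\log\frac{enP}\rho .\tag{10}$$

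*In particular, the reported beliefs concentrate on $\Theta^*$ almost surely.*

*Proof.* See Appendix C. ∎

**Remark 1.** Proposition 2 of [3], whose proof is omitted there, asserts that $\mathbb P(\mu_{i,k}(\theta)\ge e^{-Mk\gamma/2+\gamma_{i,1}})\le\rho$ once $k\ge1+8\Delta^2\log(1/\rho)/(M^2\gamma^2)$. Here $\gamma_{i,1}$ does not depend on $k$.

Take two hypotheses, a uniform prior, $\beta=0$, and binary observations that show the wrong label with probability $p<1/2$. With probability $p^{nk}$, all observations up to time $k$ are wrong, and then the wrong hypothesis has belief at least $1/2$. For large $k$, the assertion would therefore give $p^{nk}\le\exp(-(k-1)M^2\gamma^2/(8\Delta^2))$. This is false for large $M$. We thus compare Theorem 3 with the case $M=1$.

**Remark 2.** For $\beta=0$ and a uniform prior, the bound in [15, Theorem 2] becomes informative at time

$$\max\Big\{\frac{8\Delta^2}{\gamma^2}\log\frac1\rho,\ \ \frac{24\Delta}{\gamma}\cdot\frac{\log n}{1-\lambda}\Big\}.$$

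Under (6), the choice $\epsilon=\gamma/(7\Delta)$ turns (10) into

$$\frac{8\Delta^2}{n\gamma^2}\log\frac{enP}\rho+O\Big(\frac{\log(10n\Delta/\gamma)}{1-\lambda}\Big).$$

For a single agent and hypothesis, as in [3], the factor $nP$ can be dropped. This choice of $\epsilon$ needs a lower bound on $\gamma/\Delta$; without one, use $\epsilon=1/5$. The relevant gain is in (10), since the factor $n$ in $e^{-n\gamma k/2}$ could be obtained by rescaling alone [16].

The order $\log(1/\rho)/(n\gamma^2)$ is unavoidable for small $\rho$ and $\gamma$. Take likelihoods $(2/3,1/3)$ and $(1/3,2/3)$, and true laws $(1/2\pm x,1/2\mp x)$. Then $\gamma$ is proportional to $x$, while the KL divergence between the two laws of all data up to time $k$ is $O(nkx^2)$. The Bretagnolle–Huber inequality [21, Chapter 2] then gives the claim for any protocol.

**Remark 3.** Theorem 2(b) cannot be obtained by a better analysis of LKL or of ORV with a short window. Let every agent have likelihoods $(1-\delta,\delta)$ under the true hypothesis and $(1/2,1/2)$ under the other. Take $\beta=0$ and a uniform prior.

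Under ORV, the exponents at agent $i$ sum to at most $Mk$, and $u_{ii}(k,k)=1$. Also, $L_{j,t}\ge-\log2$ always. If $\delta=2^{-Mk-1}$, agent $i$ therefore errs at time $k$ whenever $s_{i,k}$ is the rare symbol. Its error probability is at least $2^{-Mk-1}$, whatever $n$ is. For $Mk\ge3$, Theorem 2(b) with $\sigma=1/2$ gives $e\cdot0.9^{\,n(k-d)}$ in the same model. This is exponentially smaller as $k$ grows if $M<n/7$.

**Remark 4.** Theorems 2(a) and 3 extend to different priors that are all positive at $\theta^*$, as allowed in [3]. The priors contribute a convex combination of their log-odds to $\psi_{i,k}$, so it suffices to use the largest prior odds.

## 5 OPTIMALITY OF THE DELAY

**Definition 3.** Let $d\ge0$ be an integer. The reports have *delay $d$ at time $k$* if (8) holds for every agent and every well-specified model with two hypotheses, a uniform prior and binary observations.

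This definition involves only the loss. It does not require admissible exponents, and it uses far fewer models than Theorem 1(c) covers.

**Theorem 4.** *Let Assumption 2 hold.*

(a) *Consider any rule (1) with real reuse weights that reports $\mu_{i,k}$ in every round. If it has delay $d$ at all times, then $d\ge H/8$. Moreover, if $u_{jj}(k,t)\le1$ for all $j,k,t$, then every exponent is at most the corresponding exponent of RTR.*

(b) *Let $A$ also be symmetric and positive semidefinite, and let $\tau_*$ be the least $m$ with $\max_{i,j}|n[A^m]_{ij}-1|\le1/5$. Consider any rule (1) with nonnegative reuse weights. Suppose that at some time $k\ge\tau_*$, the agents all report their beliefs, or all report their pooled beliefs, from a common time $k'\le k$. If these reports have delay $d$ at time $k$, then $d\ge\tau_*/12$.*

*Proof.* See Appendix D. ∎

RTR attains $\lceil H\rceil$ in class (a), and ER attains $4\tau_*$ in class (b). The best delay is thus of the order of the hitting time if the current belief must always be reported. In the setting of (b), it falls to the order of the uniform mixing time if a report may be held. Part (a) applies to ORV with $\beta=0$ for every $M$.

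## 6 EXAMPLES

For an undirected graph, let $d_a$ be the number of neighbors of $a$, including $a$ itself. The lazy Metropolis matrix is the symmetric stochastic matrix with weight $1/(2\max\{d_a,d_b\})$ on each edge $\{a,b\}$. It is positive semidefinite.

**Proposition 2.**

(a) *For the lazy Metropolis matrices of any sequence of connected graphs, Assumption 1 holds with $\epsilon=1/5$ and $\tau=120n^2$.*

(b) *Let $A$ be the lazy Metropolis matrix of a fixed connected graph. In each epoch of ER, replace the pooling of the log-beliefs $x$ by the iteration*

$$v_0=0,\qquad v_1=x,\qquad v_{m+1}=2Av_m-v_{m-1}+2x,$$

*with output $v_\tau/\tau^2$. Then the conclusions of Proposition 1(a) and Theorems 1–3 for ER hold with $\epsilon=1/5$ and $\tau=11n$.*

*Proof.* See Appendix E. ∎

The order $n^2$ in part (a) is known [19]; we include a short proof with explicit constants. Part (b) gives a model-free delay of $44n$ rounds. Repeating the iteration $p$ times per epoch gives $\epsilon=5^{-p}$ and $\tau=11np$. The network term in (10) then becomes $O(n\log(2\Delta/\gamma))$. The accelerated rule of [15, Theorem 3] has network term $O(n(\log n)\Delta/\gamma)$.

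No protocol that moves information one hop per round has a delay smaller than the diameter, by the argument of [5]. Indeed, suppose that only agent $j$ is informative and that agent $i$ is more than $d$ hops away. Then agent $i$ has no information at time $d+1$, and (8) fails under one of the two hypotheses. Hence $44n$ is optimal in order on a path, among all such protocols.

On a fixed bounded-degree expander with lazy Metropolis weights, $\tau_*=O(\log n)$. This again matches the order of the diameter. In contrast, Kac's formula gives $H\ge n-1$, so by Theorem 4(a), reporting the current belief in every round costs $\Omega(n)$.

## 7 CONCLUSION

With suitable reuse weights, geometric pooling produces exact geometric means of Bayesian posteriors. In well-specified models, the cost of decentralization in log-loss is then at most a delay that depends only on the network. We determined this delay up to absolute constants for two classes of reuse rules, and improved the convergence time in the bounded misspecified setting of [3].

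The exact comparison covers convex functions of the log-odds. For the probability of a wrong decision, we proved a Chernoff bound rather than an exact comparison. Protocols that forward labeled data can have smaller delays on some graphs, and Theorem 4 does not apply to them. Dependent observations, noisy links and the misinforming agents of [3] are left for future work.

## A PROOF OF PROPOSITION 1

(a) Let $J=\mathbf 1\mathbf 1'/n$. The rows and columns of each $W_b$ sum to one, so

$$W_b\cdots W_{b-\ell}-J=(W_b-J)\cdots(W_{b-\ell}-J).$$

Every entry of each factor on the right is at most $\epsilon/n$ in absolute value. Hence $\delta_\ell=n[W_b\cdots W_{b-\ell}]_{ij}-1$ satisfies $|\delta_\ell|\le\epsilon^{\ell+1}$.

Up to terms independent of $\theta$, we have $\nu_{i,1}=\mu_0$ and

$$\log\nu_{\cdot,b+1}=W_b\big(\log\nu_{\cdot,b}+nz_{\cdot,b}\big).$$

The report at time $k$ is $\nu_{i,b+1}$, with $b$ as in the statement, and it involves only batches $1,\dots,b$. By (4), an observation of agent $j$ in batch $b-a$, where $0\le a<b$, has exponent

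$$u=(1-r)\sum_{\ell=0}^ar^{a-\ell}(1+\delta_\ell)=1-r^{a+1}+(1-r)\sum_{\ell=0}^ar^{a-\ell}\delta_\ell .$$

Our choice of $r$ gives $\epsilon/(r-\epsilon)=1/(1+r)$. The last term is therefore at most

$$(1-r)\,r^{a+1}\frac{\epsilon}{r-\epsilon}=r^{a+1}\frac{1-r}{1+r}$$

in absolute value. It follows that

$$\frac{2r^{a+2}}{1+r}\le1-u\le\frac{2r^{a+1}}{1+r}.\tag{11}$$

These intervals lie in $[0,1]$, and the upper endpoint for $a+1$ equals the lower endpoint for $a$. So the exponent of a fixed observation lies in $[0,1]$ and is nondecreasing in time.

Since $r\le5\epsilon/2\le1/2$, summing (11) over the batches gives

$$0\le b\tau-N_{ij}(k)\le\frac{2r\tau}{1-r^2}\le\frac{20}3\epsilon\tau .$$

The last quantity is at most both $7\epsilon\tau$ and $4\tau/3$. Finally, $b\tau\ge k-2\tau$.

(b) Put $a=k-t$. By (3) and (5),

$$u_{ij}(k,t)=\sum_{m=0}^a[A^{a-m}]_{ij}\,\mathbb P_j(T_j^+>m).$$

The $m$-th term is the probability that the chain started at $i$ makes its last visit to $j$ during $\{0,\dots,a\}$ at time $a-m$. The sum is thus $\mathbb P_i(T_j\le a)$, which is admissible. Also,

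$$k-N_{ij}(k)=\sum_{a=0}^{k-1}\mathbb P_i(T_j>a)\le\mathbb E_iT_j .\qquad∎$$

## B PROOF OF THEOREM 1

(a) The sets increase with $k$ by admissibility. Substitute $u=\int_0^1\mathbf 1\{u>v\}\,dv$ in (2). The normalizing constants of the $\pi_{\mathcal D_k(v)}$ do not depend on $\theta$, so the claim follows.

(b) For each $j$, partition $[0,N_{ij}(k))$ into consecutive half-open intervals of lengths $u_{ij}(k,1),\dots,u_{ij}(k,k)$. Let $V$ be uniform on $[0,1)$ and independent of the data. Put $(j,t)$ in a random set $\mathcal D$ if the $t$-th interval for agent $j$ meets $V+\mathbb Z$.

Each interval has length at most one. It therefore contains at most one point of $V+\mathbb Z$, and $\mathbb P((j,t)\in\mathcal D)=u_{ij}(k,t)$. The number $N_j$ of selected observations of agent $j$ is the number of points of $V+\mathbb Z$ in $[0,N_{ij}(k))$. It has the stated values and mean.

The vector $\psi(\pi_{\mathcal D})$ is affine in the indicators of the events $(j,t)\in\mathcal D$. Its average over $V$, with the data fixed, is thus $\psi_{i,k}$. Jensen's inequality gives

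$$\mathbb E\,\Phi(\psi_{i,k})\le\mathbb E\,\Phi(\psi(\pi_{\mathcal D})).$$

The observations are independent, and each agent's observations are identically distributed. Given $V$, the law of $\psi(\pi_{\mathcal D})$ therefore depends only on $N_1,\dots,N_n$. We may replace the selected observations of agent $j$ by its first $N_j$.

(c) Apply (b) to the convex function $\Phi(\psi)=\log(1+\sum_{\theta\ne\theta^*}e^{\psi(\theta)})$, for which $\Phi(\psi(\mu))=-\log\mu(\theta^*)$. Since $k-d$ is an integer, $N_j\ge k-d$ for every $j$.

It remains to show that an additional observation $s$ of agent $j$ cannot increase the expected loss of a posterior $\pi$. It changes the loss by $\log Y$, where

$$Y=\sum_\theta\pi(\theta)\frac{l_j(s|\theta)}{l_j(s|\theta^*)}.$$

Given the earlier observations, $Y$ has mean at most one. By Jensen's inequality, $\log Y$ has conditional mean at most zero. Induction, starting from the finite loss $-\log\mu_0(\theta^*)$, shows that the expected losses are finite and nonincreasing. This proves (8). ∎

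## C PROOFS OF THEOREMS 2 AND 3

**Theorem 2(a).** The variables $Y_{j,t}=\sigma L_{j,t}-\Lambda_j(\sigma)$ are independent and satisfy $\mathbb E\,e^{Y_{j,t}}=1$. For $v\in(0,1)$, put

$$S_k(v)=\sum_{(j,t)\in\mathcal D_k(v)}Y_{j,t},\qquad S^*(v)=\sup_{k\ge0}S_k(v).$$

The sets $\mathcal D_k(v)$ are deterministic and increasing, and $\mathcal D_0(v)$ is empty. Hence $(e^{S_k(v)})_{k\ge0}$ is a nonnegative martingale with initial value one, in the filtration generated by the observations in $\mathcal D_k(v)$. Ville's maximal inequality gives $\mathbb P(S^*(v)\ge x)\le e^{-x}$. Integrating, $\mathbb E(S^*(v)-y)_+\le e^{-y}$ for all $y\ge0$.

Let $Z=\int_0^1S^*(v)\,dv$. The filtration depends on $v$, but the bound does not. By Jensen's inequality and Tonelli's theorem,

$$\mathbb P(Z\ge y+1)\le\mathbb E(Z-y)_+\le\int_0^1\mathbb E(S^*(v)-y)_+\,dv\le e^{-y}.$$

For every $k$, equation (2) gives

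$$\sigma\big(\psi_{i,k}(\theta)-\psi_0(\theta)\big)-\sum_jN_{ij}(k)\Lambda_j(\sigma)=\int_0^1S_k(v)\,dv\le Z .$$

Taking $y=\log(1/\rho)$ proves (9).

**Theorem 2(b).** In a well-specified model, $\mathbb E\,e^{L_{j,1}}\le1$, so $\Lambda_j(\sigma)\le0$ for $0<\sigma\le1$. Write $\Lambda=\sum_j\Lambda_j(\sigma)$. For $k\ge K$,

$$\sum_jN_{ij}(k)\Lambda_j(\sigma)\le(K-d)\Lambda .$$

Take $\rho=e^{1+(K-d)\Lambda}$; if $\rho\ge1$, there is nothing to prove. By (9), with probability at least $1-\rho$ we have $\psi_{i,k}(\theta)<0$ for all $k\ge K$. Optimize over $\sigma$ and sum over $\theta$. ∎

**Theorem 3.** Fix $i$ and $\theta\notin\Theta^*$. By Assumption 3, the scores lie in $[-\Delta,0]$, so $|L_{j,t}|\le\Delta$. The means $m_j=\mathbb EL_{j,1}$ satisfy $|m_j|\le\Delta$ and $\sum_jm_j\le-n\gamma$. Hoeffding's lemma [9] gives $\Lambda_j(\sigma)\le\sigma m_j+\sigma^2\Delta^2/2$.

Take $\sigma=\gamma/(2\Delta^2)$. By Proposition 1(a),

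$$\begin{aligned}\frac1\sigma\sum_jN_{ij}(k)\Lambda_j(\sigma)&\le-n\gamma b\tau+7\epsilon\tau n\Delta+\frac{n\gamma b\tau}4\\&\le-\frac34n\gamma(k-2\tau)+7\epsilon\tau n\Delta .\end{aligned}$$

Apply (9) with $\rho/(nP)$ in place of $\rho$, and take a union bound over $i$ and $\theta$. With probability at least $1-\rho$, for all $i$, all $\theta\notin\Theta^*$ and all $k$,

$$\psi_{i,k}(\theta)-\psi_0(\theta)\le-\frac34n\gamma(k-2\tau)+7\epsilon\tau n\Delta+\frac{2\Delta^2}\gamma\log\frac{enP}\rho .$$

The right side is at most $-n\gamma k/2$ exactly when (10) holds. Now use $\hat\mu_{i,k}(\theta)\le e^{\psi_{i,k}(\theta)}$. Letting $\rho\downarrow0$ gives almost sure convergence. ∎

## D PROOF OF THEOREM 4

We first show that delay $d$ at time $k$ implies

$$\sum_{t=1}^k\big(1-u_{ij}(k,t)\big)^2\le d\qquad\text{for all }i,j.\tag{12}$$

Let agent $j$ observe the true label with probability $e^h/(1+e^h)$, and let all other agents be uninformative. Then $L_{j,t}=\pm h$ and $\mathbb EL_{j,t}=-h\tanh(h/2)$. Write $u_t=u_{ij}(k,t)$, and let $h\to0$ with $k$ fixed. Since $\log(1+e^x)=\log2+x/2+x^2/8+O(x^4)$,

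$$\mathbb E[-\log\hat\mu_{i,k}(\theta^*)]=\log2-\frac{h^2}8\sum_{t=1}^k(2u_t-u_t^2)+O(h^4).$$

For $\pi_{k-d}$, the same formula holds with the sum replaced by $(k-d)_+$. So (8) forces $\sum_t(2u_t-u_t^2)\ge k-d$, which is (12).

(a) Insert the first-passage decomposition $[A^\ell]_{ij}=\sum_{q=0}^\ell\mathbb P_i(T_j=q)[A^{\ell-q}]_{jj}$ in (3). This gives

$$u_{ij}(k,t)=\sum_{q=0}^{k-t}\mathbb P_i(T_j=q)\,u_{jj}(k-q,t).\tag{13}$$

If $u_{jj}\le1$ throughout, the right side is at most $\mathbb P_i(T_j\le k-t)$. This proves the second assertion.

For the first, put $w_{ij}=1-u_{ij}$ and rewrite (13) as

$$\mathbb P_i(T_j>k-t)=w_{ij}(k,t)-\sum_{q=0}^{k-t}\mathbb P_i(T_j=q)\,w_{jj}(k-q,t).$$

Take Euclidean norms over the triangle $1\le t\le k\le K$. By (12), both $w_{ij}$ and $w_{jj}$ have norm at most $\sqrt{Kd}$. A shift in $k$, padded with zeros, does not increase the norm. The triangle inequality thus gives

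$$\sum_{a=0}^{K-1}(K-a)\,\mathbb P_i(T_j>a)^2\le4Kd .$$

Divide by $K$ and let $K\to\infty$. We obtain $\mathbb E\min\{T,T'\}\le4d$, where $T$ and $T'$ are independent copies of $T_j$ under $\mathbb P_i$.

Choose $i,j$ with $\mathbb E_iT_j=H$. By the Markov property, $\mathbb E(T-a)_+\le H\,\mathbb P(T>a)$ for every integer $a\ge0$. Hence

$$\mathbb E(T-T')_+\le H\,\mathbb P(T>T')\le H/2 .$$

Therefore $\mathbb E\min\{T,T'\}=H-\mathbb E(T-T')_+\ge H/2$, and $d\ge H/8$.

(b) The matrix $A^m-J$ is positive semidefinite, so its largest entry in absolute value is on the diagonal. Its diagonal entries are nonincreasing in $m$. By the definition of $\tau_*$, there is thus an agent $j$ with $n[A^m]_{jj}>6/5$ for all $m\le\tau_*-1$.

Fix an integer $a$ with $0\le2a\le\tau_*-1$, and let $u$ be the vector $(u_{ij}(k,k-a))_{i=1}^n$. Let $e_j$ be the $j$-th unit vector. For either kind of report,

$$u=\sum_{m=0}^a\kappa_mA^me_j\qquad\text{with all }\kappa_m\ge0 .$$

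The mean of the entries of $u$ is $\bar u=\frac1n\sum_m\kappa_m$. By symmetry of $A$,

$$\frac1n\|u\|^2=\frac1n\sum_{m,m'}\kappa_m\kappa_{m'}[A^{m+m'}]_{jj}\ge\frac65\bar u^2 .$$

Consequently,

$$\frac1n\|\mathbf 1-u\|^2\ge1-2\bar u+\frac65\bar u^2\ge\frac16 .$$

There are at least $\tau_*/2$ such values of $a$. Averaging (12) over $i$ gives $d\ge\tau_*/12$. ∎

## E PROOF OF PROPOSITION 2

Let $A$ be the lazy Metropolis matrix of a connected graph. Every vertex belongs to the closed neighborhoods of at most three vertices of a shortest path. The sum of $1/A_{ab}$ over the edges of such a path is therefore at most $4\sum_{a\in\text{path}}d_a\le12n$. By the Cauchy–Schwarz inequality, every vector $y$ satisfies

$$(\max_a y_a-\min_a y_a)^2\le12n\,y'(I-A)y .\tag{14}$$

(a) Let $x$ be a probability vector, $y=x-\mathbf 1/n$, and $V=\|y\|^2$. Then $\max_ay_a\ge x'y=V$ and $\min_ay_a\le0$. The eigenvalues of $A$ lie in $[0,1]$, so (14) gives

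$$V^2\le12n\,y'(I-A^2)y=12n\,(V-\|Ay\|^2).$$

Each step thus increases $1/V$ by at least $1/(12n)$, unless $V$ becomes zero. After $m$ steps with any such matrices, $V\le12n/m$.

Split a product $W$ of $2m$ such matrices into two halves. Then $W_{ij}-1/n$ is the inner product of a centered row of the left half and a centered column of the right half. Since the factors are symmetric, the preceding bound applies to both vectors. Hence $|nW_{ij}-1|\le12n^2/m$. Take $m=60n^2$.

(b) Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and let

$$F_m(\xi)=\frac{1-\mathsf T_m(\xi)}{m^2(1-\xi)}.$$

This is a polynomial with $F_m(1)=1$ and $0\le F_m(\xi)\le2/(m^2(1-\xi))$ on $[0,1)$. The recurrence $\mathsf T_{m+1}=2\xi\mathsf T_m-\mathsf T_{m-1}$ shows that $v_m=m^2F_m(A)x$, which is computed in $m-1$ rounds.

The matrix $W=F_m(A)$ is symmetric with unit row sums. In the positive semidefinite order,

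$$0\preceq W-J\preceq\frac2{m^2}(I-A)^+,$$

where $(I-A)^+$ is the pseudoinverse. The vector $y=(I-A)^+e_i$ has zero sum and satisfies $y_i=y'(I-A)y\ge0$. By (14), $y_i^2\le12n\,y_i$, so $[(I-A)^+]_{ii}\le12n$. It follows that $|nW_{ij}-1|\le24n^2/m^2$, which is less than $1/5$ for $m=11n$.

Appendix A uses only this entrywise bound and the unit row and column sums of $W_b$. Appendices B and C use only (2) and Proposition 1. All the conclusions therefore carry over. ∎

## REFERENCES

[1] D. Aldous and J. A. Fill. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

[2] G. Battistelli, L. Chisci, G. Mugnai, A. Farina, and A. Graziano. 2015. Consensus-based linear and nonlinear filtering. *IEEE Trans. Autom. Control* 60, 5.

[3] M. Z. A. Bhotto and W. P. Tay. 2018. Non-Bayesian social learning with observation reuse and soft switching. *ACM Trans. Sensor Netw.* 14, 2, Article 14.

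[4] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed. 2023. Social learning with non-Bayesian local updates. In *Proc. EUSIPCO*.

[5] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed. 2026. A fundamental limit in decentralized decision-making. arXiv:2609.07479.

[6] K. L. Chung. 1967. *Markov Chains with Stationary Transition Probabilities* (2nd ed.). Springer. (First-passage and last-exit decompositions, used in Appendices A and D.)

[7] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. 2012. Optimal distributed online prediction using mini-batches. *J. Mach. Learn. Res.* 13.

[8] M. Hamdi and V. Krishnamurthy. 2013. Removal of data incest in multi-agent social learning in social networks. arXiv:1309.6687.

[9] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[10] B. Huang and I.-H. Wang. 2025. On the price of decentralization in decentralized detection. *IEEE Trans. Inf. Theory* 71, 4, 2341–2359.

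[11] A. Lalitha, T. Javidi, and A. D. Sarwate. 2018. Social learning and distributed hypothesis testing. *IEEE Trans. Inf. Theory* 64, 9, 6161–6179.

[12] W. G. Madow. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 333–354.

[13] D. Martínez-Rubio, V. Kanade, and P. Rebeschini. 2019. Decentralized cooperative stochastic bandits. In *Proc. NeurIPS*.

[14] J. Ville. 1939. *Étude critique de la notion de collectif*. Gauthier-Villars. (Maximal inequality, used in Appendix C.)

[15] A. Nedić, A. Olshevsky, and C. A. Uribe. 2017. Fast convergence rates for distributed non-Bayesian learning. *IEEE Trans. Autom. Control* 62, 11, 5538–5553.

[16] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed. 2026. Performance evaluation of social learning. arXiv:2606.09176.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. 2017. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *Proc. ICML*.

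[18] S. Shahrampour, A. Rakhlin, and A. Jadbabaie. 2016. Distributed detection: Finite-time analysis and impact of network topology. *IEEE Trans. Autom. Control* 61, 11, 3256–3268.

[19] N. Shimizu and T. Shiraga. 2021. Reversible random walks on dynamic graphs. arXiv:2102.08002.

[20] T. Tsiligkaridis. 2026. Pathwise information certificates for decentralized adaptive sensing. arXiv:2610.10362.

[21] A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[22] V. Vovk and R. Wang. 2020. Combining p-values via averaging. *Biometrika* 107, 4, 791–808.
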